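\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cost}{\mathcal{C}}

\title{The depth of absolute abstraction:\\ renormalisation at fixed coding cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A representation becomes abstract when it loses memory of the data it came from. Orientale Caputo, Seiffert, Frausin and Marsili modelled this process by a renormalisation group transformation that conserves the coding cost $H$ of a distribution over $n$ binary features, and whose fixed point is a marginal of the Hierarchical Feature Model. Their convergence argument covers the linear transformation obtained by freezing the parameter that enforces the constraint. We treat the full non-linear transformation and find how many steps it needs. For every $H\ge 1$ and every initial representation, the distance from the fixed point after $t$ steps is at most $Ce^{-ct/H}$, where $c$ and $C$ are numerical constants. The bound is independent of $n$ and its dependence on $H$ is optimal. When $1\ll H\ll n$ we obtain the exact worst-case distance, $\min\{1,e^{1-t/H}\}+o(1)$. Convergence to the same family of fixed points persists when the entropy is replaced by any continuous, strictly Schur concave cost. For the reverse transformation, by contrast, the constraint makes the fixed point unstable at and beyond the critical coupling.
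\end{abstract}

\bigskip

How deep must a hierarchy of representations be for its top layer to be independent of the data? The renormalisation group (RG) proposed by Orientale Caputo {\em et al.}~\cite{source} makes this a precise question. One step of their transformation adds a coarse feature to a representation, drops the finest one, and moves a fraction $\alpha$ of the probability to the state with no features. This fraction is chosen so that the entropy, or coding cost, does not change. The main theoretical claim of Ref.~\cite{source} is that the iteration has a unique limit, related to the Hierarchical Feature Model (HFM)~\cite{xie}, which serves as a definition of absolute abstraction.

For a constant $\alpha$ the transformation is a Markov chain, and Ref.~\cite{source} proves convergence with the Perron-Frobenius theorem. Convergence at constant coding cost is then inferred from the monotonic relation between $\alpha$ and the entropy. Away from the fixed point, however, $\alpha$ depends on the whole distribution and changes at each step. Such a feedback can destroy convergence. We shall see that it does so for the second transformation of Ref.~\cite{source}, the one that zooms into the data.

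Here we show that the zooming out transformation converges, and we determine how fast. A depth\footnote{By depth we mean the number $t$ of RG steps, and by width the number $n$ of features.} of order $H\ln(1/\epsilon)$ brings any representation of coding cost $H\ge1$ within a small distance $\epsilon$ of the fixed point, whatever the width. For wide layers and large $H$ the worst-case depth is asymptotically $H\ln(e/\epsilon)$. We also show that the family of limits does not depend on measuring the cost by the Shannon entropy.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:results} states the results, explains the mechanism behind them and comments on their meaning. Section~\ref{sec:end} discusses what remains open. Complete proofs are in the Appendix.

\section{Literature review}
\label{sec:lit}

The HFM was introduced by Xie and Marsili~\cite{xie} as a fixed internal representation that obeys the principle of maximal relevance~\cite{relevance}. Ref.~\cite{source} derived it from an RG, developing the analogy between depth and coarse graining~\cite{mehta}, and compared it with trained networks. The two transformations studied here and the formulas for their fixed points are due to Ref.~\cite{source}. That paper gives no rate of convergence, and we know of no later analysis of the constrained dynamics. The effect of depth on a different notion of abstraction has been computed for deep linear networks by Yang {\em et al.}~\cite{yang}.

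Markov chains with a prescribed resetting probability are well understood~\cite{evans}. Their stationary states and spectra follow from those of the chain without resetting~\cite{rose,riascos}. From this literature we take the decomposition according to the time of the last reset, Eq.~(\ref{eq:renewal}) below. The spectral results do not apply when the resetting probability responds to the current distribution.

Our analysis turns the RG into a recursion in which each term is an average of the preceding ones. The convergence of such sequences is a classical subject, see Copson~\cite{copson} and, for non-linear recursions, Iri\v{c}anin~\cite{iricanin}. The qualitative argument of Appendix~\ref{app:conv} is of this type, with majorisation~\cite{marshall} supplying the monotonicity. To obtain rates we couple renewal processes~\cite{lindvall}, first bringing two copies close and then trying to merge them, as in Bardet {\em et al.}~\cite{bardet}. Time-inhomogeneous renewal processes are treated in Ref.~\cite{golomoziy}. Most of our work goes into showing that the entropy constraint provides the hypotheses of such an argument, uniformly in the width, the coding cost and the initial condition.

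\section{The framework}
\label{sec:frame}

We consider distributions $p$ on strings $\bs=(s_1,\ldots,s_n)\in\{0,1\}^n$, with features ordered from the coarsest to the finest. The coding cost is $H[p]=-\sum_{\bs}p(\bs)\log p(\bs)$. Throughout, $\log$ is in base two and $\ln$ is the natural logarithm. Distances are measured in total variation, $\|p-p'\|=\frac12\sum_{\bs}|p(\bs)-p'(\bs)|$.

The level of detail $m_{\bs}$ is the largest $i$ with $s_i=1$, and $m_{\bzero}=0$. We write $u_k$ for the uniform distribution on the $2^k$ states with $m_{\bs}\le k$. Thus $u_0$ is concentrated on $\bzero$ and $u_n$ is uniform. The HFM is
\begin{equation}
h_n(\bs)=\frac{1}{Z_n}e^{-gm_{\bs}},
\end{equation}
and its critical coupling is $g_c=\ln 2$~\cite{xie}.

\section{Renormalisation transformations}
\label{sec:results}

\subsection{Zooming out}
\label{sec:out}

Adding a fair coarse feature and dropping the finest one is described by the doubly stochastic map
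\[
(Sp)(s_1,\ldots,s_n)=\tfrac12\left[p(s_2,\ldots,s_n,0)+p(s_2,\ldots,s_n,1)\right].
\]
Iterating the transformation $\Re_\uparrow$ of Ref.~\cite{source} from a distribution $p_0$ with $H[p_0]=H$ gives a sequence
\begin{equation}
\label{eq:flow}
p_t=(1-\alpha_t)Sp_{t-1}+\alpha_t u_0,\qquad H[p_t]=H,\qquad \alpha_t\in[0,1],
\end{equation}
which we call a {\em flow}\footnote{A solution $\alpha_t$ exists by continuity, since $H[Sp]\ge H[p]\ge H[u_0]$. Should there be more than one, our results hold for any choice.}. The fixed point for a constant $\alpha$ is~\cite{source}
\begin{equation}
\label{eq:fixed}
p^{(\alpha)}(\bs)=\frac{2\alpha}{1+\alpha}\left(\frac{1-\alpha}{2}\right)^{m_{\bs}}+\frac{1-\alpha}{1+\alpha}\left(\frac{1-\alpha}{2}\right)^{n}.
\end{equation}
It is the marginal of an HFM with infinitely many features and $2e^{-g}=1-\alpha$. Exactly one value $\alpha_*$ gives it the coding cost $H$ (see Appendix~\ref{app:conv}), and we set $p^*=p^{(\alpha_*)}$. We are interested in the worst-case distance at depth $t$,
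\[
d_{n,H}(t)=\sup\|p_t-p^*\|,
\]
where the supremum runs over all flows of width $n$ and coding cost $H$. We prove three results.

\begin{description}
\item[i) The depth is set by the coding cost.] {\em There are numerical constants $c,C>0$ such that, for all $n$, all $1\le H\le n$ and all $t\ge0$,}
\begin{equation}
\label{eq:main}
d_{n,H}(t)\le C\,e^{-ct/H}.
\end{equation}
{\em Conversely, as long as $t+\lceil H\rceil<n$,}
\begin{equation}
\label{eq:lower}
d_{n,H}(t)\ge c\,e^{-Ct/H}.
\end{equation}

\item[ii) The exact law in wide layers.] {\em If $H\to\infty$, $n/H\to\infty$ and $t/H\to\tau\in[0,\infty)$, then}
\begin{equation}
\label{eq:profile}
d_{n,H}(t)\longrightarrow\min\{1,e^{1-\tau}\}.
\end{equation}

\item[iii) Universality with respect to the cost.] {\em Replace the entropy in Eq.~(\ref{eq:flow}) by any continuous, strictly Schur concave\footnote{See Appendix~\ref{app:major}. The Shannon entropy is an example, as are the R\'enyi and Tsallis entropies of any finite positive order.} function $\cost$. For every $n$ and every $p_0$ there is a unique $\alpha_*\in[0,1]$ with $\cost[p^{(\alpha_*)}]=\cost[p_0]$, and every flow started at $p_0$ satisfies}
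\begin{equation}
\label{eq:conv}
\lim_{t\to\infty}p_t=p^{(\alpha_*)}.
\end{equation}
\end{description}

Let us describe the mechanism. Put $\xi_t=1-\alpha_t$ and $\xi_*=1-\alpha_*$, and let
\[
T_k(t)=\xi_t\xi_{t-1}\cdots\xi_{t-k+1},\qquad T_0(t)=1,
\]
be the probability of no reset in the last $k$ steps. Since $Su_k=u_{k+1}$ for $k<n$, iterating Eq.~(\ref{eq:flow}) gives, for $r\le\min\{t,n\}$,
\begin{equation}
\label{eq:renewal}
p_t=\sum_{k=0}^{r-1}w_k(t)\,u_k+T_r(t)\,S^rp_{t-r},\qquad w_k(t)=T_k(t)-T_{k+1}(t)=\alpha_{t-k}T_k(t).
\end{equation}
Under $S^rp$ the first $r$ features are fair and independent of each other and of the rest. In particular $S^np=u_n$. Hence for $t\ge n$, with the convention $w_n=T_n$,
\begin{equation}
\label{eq:mixture}
p_t=\sum_{k=0}^{n}w_k(t)\,u_k=u_0+\sum_{k=1}^nT_k(t)\,(u_k-u_{k-1}).
\end{equation}
The choice $T_k=(1-\alpha)^k$ reproduces Eq.~(\ref{eq:fixed}). The cost of this mixture increases with each $T_k$, and
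\begin{equation}
\label{eq:diff}
T_k(t+1)-T_k(t)=T_{k-1}(t)\,(\alpha_{t+1-k}-\alpha_{t+1}).
\end{equation}
So the cost can be conserved only if $\alpha_{t+1}$ is an average of its $n$ predecessors. This is the origin of Eq.~(\ref{eq:conv}), which is proved in Appendix~\ref{app:conv}.

A rate that is independent of $n$ requires two further arguments. For $t$ up to order $n$, we show that $p_t(\bzero)$ follows a one-dimensional contraction, up to exponentially small errors (Appendix~\ref{app:short}). After $2n$ steps, every $\alpha_t$ is within a numerical factor of $\alpha_*$, however small $\alpha_*$ may be (Appendix~\ref{app:compare}). The weights of the average are then spread evenly over at most $O(H)$ steps, which yields Eq.~(\ref{eq:main}) for long times (Appendix~\ref{app:long}). Eqs.~(\ref{eq:lower}) and~(\ref{eq:profile}) are proved in Appendix~\ref{app:profile}.

\subsection{Zooming in}
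\label{sec:in}

The reverse transformation $\Re_\downarrow$ of Ref.~\cite{source} conditions on the coarsest feature and adds a fine one. It reads
\begin{equation}
\label{eq:in}
p'(s_1,\ldots,s_n)=(1-q)\,\frac{p(1,s_1,\ldots,s_{n-1})}{p(s_1=1)}\,\delta_{s_n,0}+\frac{q}{2^{n-1}}\,\delta_{s_n,1},
\end{equation}
and $h_n$ is a fixed point when $q=h_n(s_n=1)$. Take $n\ge2$ and $g>0$. With $q$ frozen at this value, every strictly positive distribution converges to $h_n$. If instead the coding cost is conserved, $q$ becomes a smooth function of $p$ near $h_n$. Appendix~\ref{app:in} proves these two facts and the following one.

\begin{description}
\item[iv) A change of stability at the critical point.] {\em Consider $\Re_\downarrow$ on the surface $H[p]=H[h_n]$. If $g\ge g_c$, its linearisation at $h_n$ has an eigenvalue of modulus larger than one, for every $n\ge2$. If $0<g<g_c$ and $n$ is large enough, depending on $g$, then $h_n$ attracts a neighbourhood exponentially fast.}
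\end{description}

Convergence with a frozen parameter therefore does not imply convergence at fixed coding cost.

\subsection{Significance of the results}

\paragraph*{Depth and width}
By Eq.~(\ref{eq:main}), adding features to a layer does not increase the order of the depth needed for abstraction, as long as the layer carries the same number of bits. The bound also controls the Kullback-Leibler divergence per node, which Ref.~\cite{source} uses to compare trained networks with the HFM. Indeed $p_t$ and $p^*$ have the same entropy, and $p^*(\bs)\ge(\xi_*/2)^n\ge 12^{-n}$ by Eq.~(\ref{eq:alphamax}) below. Thus for $H\ge1$
\[
\frac1nD_{KL}(p_t\|p^*)=\frac1n\sum_{\bs}\left[p_t(\bs)-p^*(\bs)\right]\log\frac1{p^*(\bs)}\le 4\|p_t-p^*\|\le 4Ce^{-ct/H}.
\]

\paragraph*{The price of the constraint}
If $\alpha$ is frozen at $\alpha_*$, the distance after $t$ steps is at most $\xi_*^t$, which tends to $e^{-\tau}$ in the regime of Eq.~(\ref{eq:profile}). Conserving the coding cost delays this decay by $H$ steps, to leading order. The delay is attained by representations that store all their information in the finest features. For these, each of the first $\lfloor H\rfloor$ steps discards as much information as it creates, so no probability is moved to the featureless state.

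\paragraph*{What selects the HFM}
By Eq.~(\ref{eq:conv}), the choice of the cost affects the limit only through the value of $g$. The exponential dependence on the level of detail comes from the structure of the transformation.

\paragraph*{The two directions are complementary}
The non-trivial limits of zooming out are marginals of HFMs with $g>g_c$. For these couplings the HFM is unstable under zooming in, which in wide layers is stable for $0<g<g_c$. The two ranges meet at $g_c$, where the HFM obeys Zipf's law~\cite{xie}.

\section{Discussion}
\label{sec:end}

The definition of absolute abstraction in Ref.~\cite{source} involves infinitely many RG steps. We have shown that the limit is reached from every initial representation, and that the coding cost sets the number of steps needed to approach it. These are statements about the RG. Whether a layer of a trained network acts as one RG step is an empirical question that we have not addressed. If it does, then in wide layers the depth needed to approach the HFM should scale with the entropy of the representation.

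Some mathematical questions remain. We have not optimised the constants in Eq.~(\ref{eq:main}), and for $H<1$ we prove convergence without a rate. The analogue of Eq.~(\ref{eq:profile}) for finite $n/H$ is open. Finally, our results on zooming in at fixed cost are local, and they do not say where a flow goes once it leaves an unstable HFM.

\appendix

\section{Background}

This Section collects two general tools. We also use standard properties of the entropy, such as concavity, the log-sum inequality and Fano's inequality~\cite{cover}. The binary entropy is denoted by $H_2$, and it satisfies $H_2(x)\le2\sqrt x$.

\subsection{Majorisation}
\label{app:major}

A distribution $p$ majorises $p'$ if, for each $j$, the sum of its $j$ largest entries is at least the corresponding sum for $p'$. A function $\cost$ is strictly Schur concave if this implies $\cost[p]\le\cost[p']$, with equality only when $p'$ is a permutation of $p$. Every distribution is majorised by $u_0$, and it majorises both $u_n$ and its own image under a doubly stochastic map~\cite{marshall}. So flows exist for every continuous cost of this kind.

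All mixtures of the form~(\ref{eq:mixture}) are non-increasing functions of $m_{\bs}$. The sum of the $j$ largest entries of such a mixture is
\[
1-\sum_{k=1}^nT_k\left(\min\{1,j2^{1-k}\}-\min\{1,j2^{-k}\}\right),
\]
which is non-increasing in each $T_k$. Different vectors $T$ give different mixtures, and these are not permutations of each other because they are sorted in the same order. Hence
\begin{equation}
\label{eq:monotone}
T_k\le T_k'\ \hbox{ for all }k,\quad T\ne T'\qquad\Longrightarrow\qquad\cost[p]<\cost[p'].
\end{equation}

\subsection{Sequences of averages}
\label{app:coupling}

Let $1\le\ell\le n$ be integers and let $y_t\in[0,M]$ for $t>-n$. Suppose that $y_t=\sum_{k=1}^n\pi_t(k)y_{t-k}$ for $t\ge1$, where the probability distributions $\pi_t$ satisfy
\begin{equation}
\label{eq:weights}
\pi_t(k)\ge\frac{c_0}{\ell}\quad(1\le k\le\ell),\qquad\quad \pi_t(k)\le\frac{C_0}{\ell}e^{-c_0k/\ell}\quad(1\le k\le n).
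\end{equation}
Then, with constants that depend only on $c_0$ and $C_0$,
\begin{equation}
\label{eq:coupling}
|y_t-y_{t'}|\le CMe^{-ct/\ell}\qquad(t'\ge t\ge1).
\end{equation}

To prove this, set $\pi_t=\pi_1$ for $t\le0$ and consider a walker on the integers that jumps from $i$ to $i-k$ with probability $\pi_i(k)$. If it starts at $t$, then $y_t$ is the expected value of $y$ at its first non-positive position. It suffices to couple walkers started at $t$ and $t'$ so that they meet at a positive site, except with probability $Ce^{-ct/\ell}$. After meeting they move together.

Call a jump {\em good} if its length is in $(\ell/2,\ell]$. Each jump is good with probability at least $c_0/2$. Two consecutive good jumps leave any block of $\ell$ sites, so the expected number of visits to a block is at most $8/c_0^2$. Now stop a walker when it first reaches or passes a site $b$ below it. Summing the upper bound in Eq.~(\ref{eq:weights}) over the blocks above $b$, we see that it overshoots $b$ by more than $j$ with probability at most $Ce^{-c_0j/\ell}$, wherever it started. Fix an integer $N$ for which this bound is at most $1/2$ at $j=N\ell$.

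Until the walkers meet, repeat the following round.
\begin{enumerate}
\item The upper walker moves until it reaches or passes the other.
\item While their distance exceeds $\ell/2$, and at most $2N$ times, whichever walker is higher makes a jump.
\item Both walkers jump, with a maximal coupling of their destinations.
\end{enumerate}
After the first stage the distance is at most $N\ell$ with probability at least $1/2$. In that case, if all jumps of the second stage are good, the distance becomes at most $\ell/2$. The two walkers then share at least $\ell/2$ destinations that have probability at least $c_0/\ell$ for both. So each round succeeds with conditional probability at least $\delta=\frac12(c_0/2)^{2N+1}$.

In one round the lower of the two positions decreases by an amount $D$ that is at most one overshoot plus $2N+2$ jumps. Therefore $\mathbb{E}\,e^{\gamma D/\ell}\le C_1$ conditionally on the past, for some constants $\gamma>0$ and $C_1>1$. For any integer $j\ge0$, the probability of not meeting at a positive site is then at most $(1-\delta)^j+C_1^{\,j}e^{-\gamma t/\ell}$. The choice $j=\lfloor\gamma t/(2\ell\ln C_1)\rfloor$ gives Eq.~(\ref{eq:coupling}).

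\section{Details of analytical calculations}

From now on $c$ and $C$ are positive numerical constants that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when $A\lesssim B\lesssim A$. The constant sequence $p_t=p^*$ is a flow, so every estimate on flows also applies to it. Its quantities are marked with a star.

\subsection{Proof of Eq.~(\ref{eq:conv})}
\label{app:conv}

By Eq.~(\ref{eq:monotone}), $\cost[p^{(\alpha)}]$ decreases strictly and continuously from the maximal cost $\cost[u_n]$ to the minimal cost $\cost[u_0]$ as $\alpha$ goes from $0$ to $1$. So $\alpha_*$ exists and is unique.

If the cost is minimal, Eq.~(\ref{eq:monotone}) forces $p_t=u_0$ for $t\ge n$ and we are done. Otherwise $\sup_t\alpha_t<1$, because $\|p_t-u_0\|\le1-\alpha_t$ and $\cost$ is continuous.

Let $P(a_1,\ldots,a_n)$ be the mixture~(\ref{eq:mixture}) with $T_k=\prod_{i\le k}(1-a_i)$. Suppose that $a_0,\ldots,a_n\in[0,1)$ and that $P(a_0,\ldots,a_{n-1})$ and $P(a_1,\ldots,a_n)$ have the same cost. As in Eq.~(\ref{eq:diff}), the difference between their coefficients $T_k$ has the sign of $a_k-a_0$. Eq.~(\ref{eq:monotone}) then gives
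\begin{equation}
\label{eq:maxprinciple}
a_0\ge\max_{k\ge1}a_k\quad\hbox{or}\quad a_0\le\min_{k\ge1}a_k\qquad\Longrightarrow\qquad a_0=a_1=\cdots=a_n.
\end{equation}
This applies to $a_k=\alpha_{t-k}$ for every $t>n$. Consequently $\min\{\alpha_t,\ldots,\alpha_{t-n+1}\}$ is non-decreasing for $t\ge n$.

Let $B=\limsup_t\alpha_t$. Along a subsequence, $(\alpha_t,\ldots,\alpha_{t-n})$ converges to a point $(a_0,\ldots,a_n)$ with $a_0=B\ge a_k$ for all $k$. The equality of the two costs passes to the limit, so all the $a_k$ equal $B$ by Eq.~(\ref{eq:maxprinciple}). The non-decreasing minimum above therefore tends to $B$, and $\alpha_t\to B$. Thus $p_t\to p^{(B)}$, and conservation of the cost gives $B=\alpha_*$.

\subsection{Consequences of the entropy constraint}
\label{app:basic}

In Appendices~\ref{app:basic}--\ref{app:profile} the cost is the Shannon entropy and $1\le H<n$. For $H=n$ the only flow is $p_t=u_n=p^*$, and there is nothing to prove. Define
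\[
z_t=p_t(\bzero),\qquad K_t=H+\log z_t,\qquad \eta_t=H[s_n|s_1,\ldots,s_{n-1}],\qquad I_t=1-\eta_t,
\]
where the conditional entropy is computed under $p_t$. Then $H[Sp_t]=H+I_t$.

\paragraph*{Resets are not too rare}
Apply concavity to Eq.~(\ref{eq:renewal}), using $H[u_k]=k$ and $H[S^rp]\ge r$. This gives
\begin{equation}
\label{eq:sumT}
\sum_{k=1}^rT_k(t)\le H\qquad(r\le\min\{t,n\}).
\end{equation}
In particular $T_r(t)\le H/r$. So, if $\lceil2H\rceil\le n$, any product of $\lceil2H\rceil$ consecutive $\xi$'s is at most $1/2$. Splitting $T_k(t)$ into such products yields, in all cases,
\begin{equation}
\label{eq:forget}
T_k(t)\le 2^{-\lfloor k/\lceil 2H\rceil\rfloor}\lesssim e^{-ck/H}\qquad(k\le\min\{t,n\}).
\end{equation}

\paragraph*{Resets are not too frequent}
The entropy of a mixture exceeds the average entropy of its components by at most the entropy of the weights. Applied to Eq.~(\ref{eq:flow}), this reads
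\begin{equation}
\label{eq:budget}
0\le(H+1)\alpha_{t+1}-1+\xi_{t+1}\eta_t\le H_2(\alpha_{t+1}).
\end{equation}
Hence $(H+1)\alpha_t\le1+H_2(\alpha_t)$. Since $H\ge1$ and $H_2(5/6)<2/3$,
\begin{equation}
\label{eq:alphamax}
\alpha_t\le\min\left\{\frac2H,\frac56\right\},\qquad\hbox{and so}\qquad\xi_t\ge e^{-3\alpha_t}.
\end{equation}

\paragraph*{The entropy removed by a reset}
Let $\nu_a=(1-a)Sp_t+au_0$. Its entropy is strictly concave in $a$. Since $d\nu_a/da=(u_0-\nu_a)/(1-a)$,
\begin{equation}
\label{eq:slope}
-\frac{d}{da}H[\nu_a]=\frac{\kappa(a)}{1-a},\qquad\kappa(a)=H[\nu_a]+\log\nu_a(\bzero).
\end{equation}
The function $\kappa$ is concave and $\kappa(\alpha_{t+1})=K_{t+1}$. It is non-negative if $\bzero$ is a most probable state of $Sp_t$, as is the case for $t\ge n$. The right-hand side of the first equation is increasing in $a$, and its integral over $[0,\alpha_{t+1}]$ is $I_t$. We bound the integrand above by its final value, and below by the chord of $\kappa$. The result is
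\begin{equation}
\label{eq:balance}
\tfrac12\,\alpha_{t+1}K_{t+1}\le I_t\le6\,\alpha_{t+1}K_{t+1}\qquad(t\ge n).
\end{equation}

\subsection{Proof of Eq.~(\ref{eq:main}) for $t\le 8n$}
\label{app:short}

Let $r=r_t=\min\{t,n\}$. We first show that
\begin{equation}
\label{eq:alphashort}
|\alpha_t-\alpha_*|\lesssim H^{-1}e^{-cr_t/H}\qquad(t\ge1).
\end{equation}
When $r_t/H$ is bounded by a constant this follows from Eq.~(\ref{eq:alphamax}). So we may assume that $n\ge C_2H$ and prove the bound for $\alpha_{t+1}$ with $t\ge C_2H$, where $C_2\ge4$ is a large constant.

Only the last term of Eq.~(\ref{eq:renewal}) gives weight to states with $m_{\bs}>r$, and each of them has probability at most $2^{-r}T_r(t)$. Also $p_t(s_n=1)\le T_r(t)$. With $y_t=p_t(0,\ldots,0,1)$ we thus have
\begin{equation}
\label{eq:small}
\eta_t\le2\sqrt{T_r(t)},\qquad y_t\le2^{-r}T_r(t).
\end{equation}
Among the states with $m_{\bs}\le r$ the last term of Eq.~(\ref{eq:renewal}) is constant, so none of them is more probable than $\bzero$. Some state has probability at least $2^{-H}$. Therefore $z_t\ge2^{-H}$ as soon as $r_t>H$.

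The distributions $p_{t+1}$ and $Sp_t$ coincide once they are conditioned on $\bs\ne\bzero$. Write $x_t=(Sp_t)(\bzero)=(z_t+y_t)/2\le1/2$. Equating the entropies of the two conditional distributions gives
\begin{equation}
\label{eq:FG}
F(z_{t+1})=G(z_t+y_t)-\frac{\eta_t}{1-x_t},
\end{equation}
where
\[
F(z)=\frac{H-H_2(z)}{1-z},\qquad G(z)=\frac{H+1-H_2(z/2)}{1-z/2}.
\]
In particular $0\le F(z_t)\le2(H+1)$ for $t\ge1$. The derivatives are
\[
F'(z)=\frac{H+\log z}{(1-z)^2},\qquad G'(z)=\frac{H+\log z}{2(1-z/2)^2},
\]
so that $0\le G'\le\min\{F'/2,\,2H\}$ on $[2^{-H},1)$.

Set $\delta_t=|F(z_t)-F(z_*)|$. Subtract from Eq.~(\ref{eq:FG}) the same equation for the constant flow, and use Eqs.~(\ref{eq:forget}) and~(\ref{eq:small}). We obtain
\[
\delta_{t+1}\le\tfrac12\delta_t+Ce^{-cr_t/H}\qquad(t>H).
\]
We iterate from $t=\lfloor H\rfloor+1\le2H$, using $r_{t-i}\ge r_t-i$ and decreasing $c$ if necessary. For $t\ge4H$ this gives $\delta_t\lesssim H2^{-t/2}+e^{-cr_t/H}\lesssim e^{-cr_t/H}$.

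If $C_2$ is large, Eqs.~(\ref{eq:forget}) and~(\ref{eq:small}) give $I_*\ge1/2$. Then $K_*\ge H/24$ by Eqs.~(\ref{eq:alphamax}) and~(\ref{eq:balance}). Now $F'(z)\ge H+\log z$, and the latter function is concave and non-negative between $z_t$ and $z_*$. Hence $\delta_t\ge\frac12K_*|z_t-z_*|$, which means that
\[
|z_t-z_*|\lesssim H^{-1}e^{-cr_t/H}.
\]
By Eq.~(\ref{eq:small}) the same bound holds for $|x_t-x_*|$. Finally, $\alpha_{t+1}=(z_{t+1}-x_t)/(1-x_t)$ is a Lipschitz function of $(z_{t+1},x_t)\in[0,1]\times[0,1/2]$. This proves Eq.~(\ref{eq:alphashort}).

To return to the distributions, note that
\[
p_t-p^*=\xi_*S(p_{t-1}-p^*)+(\alpha_t-\alpha_*)(u_0-Sp_{t-1}).
\]
The map $S$ does not increase distances, and $S^n$ sends all distributions to $u_n$. Iterating $r$ times, we get
\begin{equation}
\label{eq:duhamel}
\|p_t-p^*\|\le\sum_{k=0}^{r-1}\xi_*^k\,|\alpha_{t-k}-\alpha_*|+\xi_*^r\,\mathbf{1}_{r<n}.
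\end{equation}
By Eqs.~(\ref{eq:forget}) and~(\ref{eq:alphashort}), the right-hand side is at most $C(1+r/H)e^{-cr/H}$. For $t\le8n$ we have $r\ge t/8$, and Eq.~(\ref{eq:main}) follows.

\subsection{The reset probabilities become comparable}
\label{app:compare}

Here we prove that every flow satisfies
\begin{equation}
\label{eq:harnack}
\alpha_t\asymp\alpha_*\qquad(t>2n).
\end{equation}
We do so by determining $\alpha_t$, up to numerical factors, in terms of
\[
\Delta=n-H,\qquad\lambda=\log\left(1+\sqrt{2^n\Delta}\right),\qquad\sigma=\min\{\lambda,H\},
\]
which are positive and depend only on $n$ and $H$.

Let $t\ge n$ and let $\langle\cdot\rangle$ be the uniform average over states. By Eq.~(\ref{eq:mixture}), the density $\rho=2^np_t$ is
\[
\rho=T+X_t,\qquad T=T_n(t)>0,\qquad X_t=2^n\sum_{k<n}w_k(t)u_k,\qquad\langle X_t\rangle=1-T.
\]
Its maximum is $2^{\Lambda_t}$, where $\Lambda_t=n+\log z_t=K_t+\Delta$. We shall use
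\[
Q_t=\langle\psi(X_t)\rangle\le1,\qquad\psi(x)=\frac{x^2}{1+x}.
\]
On $[0,\infty)$ the function $\psi$ is increasing, convex and $1$-Lipschitz. By Jensen's inequality $Q_t\ge\psi(1-T)$. We also have $\Delta\ln2=\langle\phi(\rho)\rangle$, where $\phi(\rho)=\rho\ln\rho-\rho+1$.

\paragraph*{Step 1: $I_t$ is comparable with $Q_t$}
The function $X_t$ vanishes when $s_n=1$. Given the first $n-1$ features, the two values of $s_n$ have weights $T+X$ and $T$, where $X=X_t(s_1,\ldots,s_{n-1},0)$. Since $1-H_2(\frac{1-\beta}{2})\asymp\beta^2$ for $\beta\in[0,1]$,
\[
I_t\asymp\left\langle\frac{X_t^2}{2T+X_t}\right\rangle.
\]
This average is at least $Q_t/2$, and it is at most $Q_t$ if $T\ge1/2$. If $T<1/2$, then $Q_t\ge1/6\ge I_t/6$. So $I_t\asymp Q_t$ in all cases.

Next we compare with $\Delta$. Where $\rho\ge1$,
\[
\phi(\rho)\le(\rho-1)\ln\rho\le X_t\min\{X_t,\Lambda_t\}\le2(1+\Lambda_t)\psi(X_t).
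\]
Where $\rho<1$, we have $\phi(\rho)\le(1-\rho)^2\le(1-T)^2\le2Q_t$. Moreover $I_t\le\Delta$, because $H[Sp_t]\le n$. In summary,
\begin{equation}
\label{eq:IQ}
\frac{\Delta}{1+\Lambda_t}\lesssim Q_t\asymp I_t\le\Delta\qquad(t\ge n).
\end{equation}

\paragraph*{Step 2: the size of $\Lambda_t$ and $K_t$}
The inequality $\phi(\rho)\ge(\sqrt\rho-1)^2$, used at $\bs=\bzero$, gives $(2^{\Lambda_t/2}-1)^2\le2^n\Delta$. Thus $K_t\le\Lambda_t\le2\lambda$. Eqs.~(\ref{eq:balance}) and~(\ref{eq:IQ}) now imply
\[
2^n\alpha_{t+1}\gtrsim\frac{2^n\Delta}{\lambda(1+\lambda)}=\frac{(2^\lambda-1)^2}{\lambda(1+\lambda)}\gtrsim2^\lambda-1.
\]
Since $(Sp_t)(\bzero)\ge2^{-n}$, for some $c\in(0,1)$ we have
\[
2^{\Lambda_{t+1}}\ge1+(2^n-1)\alpha_{t+1}\ge1+c(2^\lambda-1)\ge2^{c\lambda}.
\]
So there is a constant $c_1$ with $c_1\lambda\le\Lambda_t\le2\lambda$ for all $t>n$.

We claim that $K_{t+1}\asymp\sigma$ for $t\ge n$. The upper bound holds because $K_{t+1}\le\min\{2\lambda,H\}$. If $\Delta\le c_1\lambda/2$, then $K_{t+1}=\Lambda_{t+1}-\Delta\ge c_1\lambda/2$. Otherwise $I_t\gtrsim\lambda/(1+\lambda)$ by Eq.~(\ref{eq:IQ}), and Eqs.~(\ref{eq:alphamax}) and~(\ref{eq:balance}) give
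\[
K_{t+1}\ge\frac{HI_t}{12}\gtrsim\frac{H\lambda}{1+\lambda}\ge\frac\sigma2.
\]
This proves the claim, and Eq.~(\ref{eq:balance}) becomes
\begin{equation}
\label{eq:alphaQ}
\alpha_{t+1}\asymp Q_t/\sigma\qquad(t\ge n).
\end{equation}

\paragraph*{Step 3: $Q_t$ grows slowly}
Eq.~(\ref{eq:flow}) implies $X_{t+1}\le SX_t+2^n\alpha_{t+1}u_0$ pointwise. As $S$ is doubly stochastic, the properties of $\psi$ give
\begin{equation}
\label{eq:slow}
Q_{t+1}\le\langle\psi(SX_t)\rangle+\alpha_{t+1}\le Q_t+\alpha_{t+1}\le(1+C/\sigma)\,Q_t\qquad(t\ge n).
\end{equation}

\paragraph*{Step 4: the size of $Q_t$}
Let $t\ge2n$. We show that $Q_t\lesssim\Delta/(1+\Lambda_t)$. The reason is that a large $Q_t$ must have been large for many steps, and the resulting resets would have removed too much entropy.

For $\Lambda_t\le8$ the bound is contained in Eq.~(\ref{eq:IQ}). Otherwise let $j=\lfloor\Lambda_t/2\rfloor$, so that $\sigma\lesssim j\le n/2$. By Eqs.~(\ref{eq:alphaQ}) and~(\ref{eq:slow}),
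\[
\sum_{i=0}^{j-1}\alpha_{t-i}\gtrsim\frac{Q_t}{\sigma}\sum_{i=1}^j(1+C/\sigma)^{-i}\ge\frac{Q_t}{C}\left(1-\frac1{1+Cj/\sigma}\right)\gtrsim Q_t.
\]
Hence $P=p_t(m_{\bs}\le j)$ satisfies $P\ge1-T_j(t)\ge1-e^{-cQ_t}\gtrsim Q_t$. It also satisfies $P\ge z_t=2^{\Lambda_t-n}$, whereas the same event has probability $2^{j-n}$ under $u_n$. The log-sum inequality gives
\[
\Delta=D_{KL}(p_t\|u_n)\ge P\log\frac{P}{2^{j-n}}+(1-P)\log(1-P)\ge P\left(\frac{\Lambda_t}2-\log e\right)\ge\frac{P\Lambda_t}{4},
\]
and the bound follows.

Combining it with Eqs.~(\ref{eq:IQ}) and~(\ref{eq:alphaQ}) and with $\Lambda_t\asymp\lambda$, we find
\[
\alpha_{t+1}\asymp\frac{\Delta}{(1+\lambda)\sigma}\qquad(t\ge2n).
\]
The same holds for $\alpha_*$, which proves Eq.~(\ref{eq:harnack}).

\subsection{Proof of Eq.~(\ref{eq:main}) for $t>8n$}
\label{app:long}

Let $t\ge3n$, so that Eq.~(\ref{eq:harnack}) applies to all the reset probabilities that enter $p_t$ and $p_{t+1}$ in Eq.~(\ref{eq:mixture}). These two distributions are strictly positive and have equal entropy. By Rolle's theorem there is a point $\bar p$ on the segment between them with
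\begin{equation}
\label{eq:rolle}
\sum_{\bs}\left[p_{t+1}(\bs)-p_t(\bs)\right]\log\bar p(\bs)=0.
\end{equation}
This point is again a mixture of the form~(\ref{eq:mixture}), with coefficients $\bar w_k$ and $\bar T_k$. Write $\bar p(\bs)=f(m_{\bs})$ and $e_m=\log[f(m-1)/f(m)]$. Since $u_k(m_{\bs}\ge m)=1-2^{m-1-k}$ for $1\le m\le k+1$,
\[
b_k:=-\sum_{\bs}\left[u_k(\bs)-u_{k-1}(\bs)\right]\log\bar p(\bs)=\sum_{m=1}^k2^{m-1-k}e_m.
\]
Inserting Eqs.~(\ref{eq:mixture}) and~(\ref{eq:diff}) in Eq.~(\ref{eq:rolle}), we obtain the exact identity
\begin{equation}
\label{eq:average}
\alpha_{t+1}=\sum_{k=1}^n\pi_{t+1}(k)\,\alpha_{t+1-k},\qquad\pi_{t+1}(k)=\frac{T_{k-1}(t)\,b_k}{\sum_{j=1}^nT_{j-1}(t)\,b_j}.
\end{equation}

We now check that these weights satisfy Eq.~(\ref{eq:weights}). For $1\le k\le n$, the ratio $a_k=\bar w_{k-1}/\bar T_{k-1}$ lies between $\alpha_{t+1-k}$ and $\alpha_{t+2-k}$. So $a_k\asymp\alpha_*$ and $a_k\le5/6$. We have
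\[
f(m)=2^{-m}\bar T_m\Phi_m,\qquad\Phi_m=\sum_{k=m}^n\frac{\bar w_k}{\bar T_m}\,2^{m-k}.
\]
The coefficients $\bar w_k/\bar T_m$ sum to one, so $\Phi_m\ge2^{m-n}$. For $m<n$ the first term equals $a_{m+1}$, while $\Phi_n=1$. For $k<n$ the $k^{\rm th}$ coefficient is at most $a_{k+1}$. Together these facts give $\Phi_m\asymp\alpha_*+2^{m-n}$. Therefore
\[
e_m=\log\left(1+\frac{2a_m}{(1-a_m)\Phi_m}\right)\asymp\min\{1,2^{n-m}\alpha_*\}\asymp\mu\,2^{-(m-L)_+},
\]
where $x_+=\max\{x,0\}$ and
\[
\mu=\min\{1,2^n\alpha_*\},\qquad L=\max\{1,\lceil n+\log\alpha_*\rceil\}\le n.
\]
It follows that $b_k\ge e_k/2\gtrsim\mu$ for $k\le L$. For all $k$,
\[
b_k\lesssim\mu\,[1+(k-L)_+]\,2^{-(k-L)_+}\lesssim\mu\,e^{-ck/L}.
\]
In addition $e^{-C\alpha_*k}\le T_{k-1}(t)\lesssim e^{-c\alpha_*k}$. Set
\[
\ell=\min\{L,\lceil1/\alpha_*\rceil\}.
\]
Then $T_{k-1}(t)b_k\gtrsim\mu$ for $k\le\ell$, and $T_{k-1}(t)b_k\lesssim\mu e^{-ck/\ell}$ for all $k$. The denominator in Eq.~(\ref{eq:average}) is thus $\asymp\mu\ell$, and Eq.~(\ref{eq:weights}) holds with numerical constants.

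The scale $\ell$ is at most of order $H$. Indeed $\ell\le n$ and $\ell\alpha_*\le2$, so Eqs.~(\ref{eq:sumT}) and~(\ref{eq:alphamax}) give $H\ge\ell\,\xi_*^\ell\ge e^{-6}\ell$.

Apply Eq.~(\ref{eq:coupling}) to the sequence $\alpha_{t+3n}$, with $M=C\alpha_*$, and let $t'\to\infty$. The limit of the sequence is $\alpha_*$ by Appendix~\ref{app:conv}. Hence
\[
|\alpha_t-\alpha_*|\lesssim\alpha_*\,e^{-c(t-3n)/H}\qquad(t>3n).
\]
Since $\alpha_*\sum_k\xi_*^k\le1$, Eq.~(\ref{eq:duhamel}) gives $\|p_t-p^*\|\lesssim e^{-c(t-4n)/H}$ for $t\ge4n$. For $t>8n$ we have $t-4n>t/2$. This completes the proof of Eq.~(\ref{eq:main}).

\subsection{Proof of Eqs.~(\ref{eq:lower}) and~(\ref{eq:profile})}
\label{app:profile}

For Eq.~(\ref{eq:lower}), take $p_0$ with entropy $H$ supported on $m_{\bs}\le\lceil H\rceil$. Let $k=t+\lceil H\rceil+1\le n$. The event $s_k=1$ has probability zero under $p_t$ and probability $\xi_*^k/2$ under $p^*$. By Eq.~(\ref{eq:alphamax}), $\xi_*^k\ge e^{-6k/H}\gtrsim e^{-6t/H}$, as required.

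We turn to the limit of Eq.~(\ref{eq:profile}), in which $t<n$ eventually. All terms $o(1)$ below are uniform over flows and over times $j\le t$. Eqs.~(\ref{eq:budget}) and~(\ref{eq:alphamax}) give
\begin{equation}
\label{eq:alphaeta}
H\alpha_{j+1}=1-\eta_j+o(1).
\end{equation}
For the constant flow $\eta_*\le2\xi_*^{n/2}\to0$ by Eq.~(\ref{eq:forget}), so $H\alpha_*\to1$.

\paragraph*{Lower bound}
Let $b=\lfloor H\rfloor$. Choose $p_0$ with independent features, as follows. The last $b$ are fair. The feature $s_{n-b}$ has entropy $H-b$ and vanishes with probability at least $1/2$. All the others vanish.

For $1\le j\le b$, the distribution $S^jp_0$ has entropy $H$ and $\bzero$ is one of its most probable states. Eq.~(\ref{eq:slope}) and strict concavity then force $\alpha_1=\cdots=\alpha_b=0$. For $b<t\le n$ we have $S^tp_0=u_t$. So by Eq.~(\ref{eq:renewal}), $p_t$ is a mixture of $u_t$ and of the $u_k$ with $k<t-b$. The event
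\[
A=\left\{m_{\bs}\ge t-b,\ \ |m_{\bs}-t|>\sqrt H\right\}
\]
therefore has $p_t(A)\le2^{-\sqrt H}$. On the other hand $p^*(m_{\bs}>k)=\sum_{j=k+1}^n2^{k-j}\xi_*^j=e^{-k/H}+o(1)$ for $k=O(H)$. Thus $p^*(A)\to e^{1-\tau}$ if $\tau>1$, which is the lower bound in this case.

A flow shifted by one step is again a flow, so $d_{n,H}(t)$ is non-increasing in $t$. Comparing with values of $\tau$ just above one shows that $d_{n,H}(t)\to1$ for $\tau\le1$.

\paragraph*{Upper bound}
Let $\tau>1$, and from now on write $\tau$ for $t/H$. Put $U_j=1/T_j(j)$. Then $U_0=1$, the $U_j$ are uniformly bounded for $j\le t$, and $T_k(t)=U_{t-k}/U_t$. We first show that
\begin{equation}
\label{eq:etabound}
\eta_j\le1/U_j+o(1).
\end{equation}
Let $i=\lceil\log H\rceil$. If $j<i$, then $U_j=1+o(1)$ and the claim is trivial. Otherwise, sample $\bs$ from the mixture~(\ref{eq:renewal}) for $p_j$ with $r=j$, and let $B$ be the indicator of its last component. Guess $B=0$ exactly when $s_{j-i+1}=\cdots=s_j=0$. If $B=1$, this guess is wrong with probability $2^{-i}$. If $B=0$, it can be wrong only for the components $u_k$ with $k>j-i$, whose total weight is at most $2i/H$. By Fano's inequality, $H[B|s_1,\ldots,s_{n-1}]=o(1)$. Since $s_n=0$ whenever $B=0$,
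\[
\eta_j\le H[B|s_1,\ldots,s_{n-1}]+H[s_n|B]\le o(1)+1/U_j,
\]
which is Eq.~(\ref{eq:etabound}).

Define $\theta_j=\min\{1,U_j\eta_j\}$. As $U_{j+1}-U_j=\alpha_{j+1}U_{j+1}$, Eqs.~(\ref{eq:alphaeta}) and~(\ref{eq:etabound}) give
\[
H(U_{j+1}-U_j)=U_j-\theta_j+o(1).
\]
Let $\theta(x)=\theta_{\lfloor Hx\rfloor}\in[0,1]$, and let $U(x)$ solve $U'=U-\theta$ with $U(0)=1$. By Gronwall's inequality, $U_j=U(x)+o(1)$ and $H(U_{j+1}-U_j)=U'(x)+o(1)$ for $j<Hx<j+1$. Eq.~(\ref{eq:sumT}) with $r=t$ says that $\sum_{j<t}U_j\le HU_t$, so $\int_0^\tau U\le U(\tau)+o(1)$. Integrating the differential equation, we deduce that
\begin{equation}
\label{eq:theta}
\int_0^\tau\theta(x)\,dx\le1+o(1).
\end{equation}

In Eq.~(\ref{eq:renewal}) with $r=t$, the weight of $u_{t-1-j}$ is $(U_{j+1}-U_j)/U_t$ for $p_t$ and $\alpha_*\xi_*^{t-1-j}$ for $p^*$. The distance between the two mixtures is at most one minus the weight that they have in common. Hence
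\begin{equation}
\label{eq:overlap}
\|p_t-p^*\|\le e^{-\tau}+\int_0^\tau\left(e^{x-\tau}-\frac{U'(x)}{U(\tau)}\right)_+dx+o(1).
\end{equation}
To bound the integral, introduce
\[
R(x)=\int_x^\tau\theta(y)e^{x-y}dy\in[0,1),\qquad V=1-R(0)\ge e^{-\tau}.
\]
Then $U(x)=Ve^x+R(x)$, so the integrand in Eq.~(\ref{eq:overlap}) is $e^{-\tau}(-R')_+/V$. Since $\theta\le1$, we have $(-R')_+=(\theta-R)_+\le\theta(1-R)$. Therefore
\[
(-R')_+=\frac{(-R')_+}{1-R}-\frac{R\,(-R')_+}{1-R}\le\theta+\frac{RR'}{1-R}.
\]
We integrate, using $R(\tau)=0$ and Eq.~(\ref{eq:theta}):
\[
\int_0^\tau(-R')_+\,dx\le1-\int_0^{1-V}\frac{y\,dy}{1-y}+o(1)=2-V+\ln V+o(1).
\]
Finally $2+\ln V=1+\ln(eV)\le eV$, so that
\[
\|p_t-p^*\|\le e^{-\tau}\,\frac{2+\ln V}{V}+o(1)\le e^{1-\tau}+o(1).
\]
This proves Eq.~(\ref{eq:profile}).

\subsection{Stability of the HFM under zooming in}
\label{app:in}

Suppose that $p$ is strictly positive and that it depends only on $m_{\bs}$ among the states with $m_{\bs}>k$. Then the distribution $p'$ of Eq.~(\ref{eq:in}), with $0<q<1$, has the same properties with $k-1$ in place of $k$. After $n$ steps we thus have $p(\bs)=f(m_{\bs})$, and from then on $f'(m)\propto f(m+1)$ for $m<n$.

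\paragraph*{Frozen $q$}
We can write $f_t(m)\propto V_{t+m}$ for a positive sequence $V$. The condition $p_t(s_n=1)=q$ reads
\[
(1-q)\,2^{n-1}V_{t+n}=q\left(V_t+\sum_{m=1}^{n-1}2^{m-1}V_{t+m}\right).
\]
This is a linear recursion with positive coefficients. By the Perron-Frobenius theorem, $V_{t+1}/V_t$ converges to its unique positive characteristic root. For $q=h_n(s_n=1)$ that root is $e^{-g}$, so $p_t\to h_n$.

\paragraph*{Fixed coding cost}
Use the coordinates $g_k=\ln[f(k-1)/f(k)]$, $k=1,\ldots,n$. The transformation acts as $g_k'=g_{k+1}$ for $k<n$, and choosing $q$ amounts to choosing $g_n'$. At the HFM, where all $g_k$ equal $g$,
\[
\frac{\partial H}{\partial g_k}=-\frac{g}{\ln2}\,\chi_k,\qquad\chi_k={\rm Cov}\left(m_{\bs},\mathbf{1}_{m_{\bs}\ge k}\right)>0.
\]
Since $g\chi_n\ne0$, the implicit function theorem makes $q$ a smooth function of $p$ near $h_n$. The first $n$ steps are then a Lipschitz map near $h_n$, so it suffices to study distributions of the form $f(m_{\bs})$. Among these, the surface of constant entropy has local coordinates $g_1,\ldots,g_{n-1}$. The linearised transformation is a companion matrix, whose eigenvalues are the roots of
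\begin{equation}
\label{eq:char}
\chi_1+\chi_2\zeta+\cdots+\chi_n\zeta^{n-1}=0.
\end{equation}

Put $\xi=2e^{-g}$. Under $h_n$, the level $m_{\bs}=0$ has weight $1$ and the level $k\ge1$ has weight $\xi^k/2$. If $\bar m$ is the mean level, then $\chi_1=\bar m\,h_n(m_{\bs}=0)$ and $\chi_n=(n-\bar m)\,h_n(m_{\bs}=n)$. The product of the moduli of the eigenvalues is thus
\[
\frac{\chi_1}{\chi_n}=\frac{\sum_{k=1}^nk\,\xi^{k-n}}{n+\frac12\sum_{k=1}^n(n-k)\,\xi^k}.
\]
This decreases with $\xi$. At $\xi=1$ it equals $2(n+1)/(n+3)$, which exceeds one for $n\ge2$. So for $g\ge g_c$ some eigenvalue has modulus larger than one.

Now fix $0<g<g_c$, and put $x=1/\xi<1$ and $J=n-m_{\bs}$. The probability that $J=j$ is at most $2x^j$, and it tends to $(1-x)x^j$ as $n\to\infty$. Hence
\[
\chi_{n-j}={\rm Cov}(J,\mathbf{1}_{J>j})\longrightarrow(j+1)\,x^{j+1},\qquad0\le\chi_{n-j}\le2\sum_{i>j}i\,x^i.
\]
By dominated convergence,
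\[
\sum_{j=0}^{n-1}\chi_{n-j}\,y^j\longrightarrow\frac{x}{(1-xy)^2}
\]
uniformly on the disc $|y|\le1$, where the limit has no zeros. Setting $y=1/\zeta$, we conclude that for large $n$ all roots of Eq.~(\ref{eq:char}) have $|\zeta|<1$. The HFM is then locally exponentially stable.

\begin{thebibliography}{99}

\bibitem{source}
C.~Orientale Caputo, E.~Seiffert, E.~Frausin and M.~Marsili.
Absolute abstraction: a renormalisation group approach.
arXiv:2407.01656.

\bibitem{xie}
R.~Xie and M.~Marsili.
A simple probabilistic neural network for machine understanding.
{\em J. Stat. Mech.}, 023403, 2024.

\bibitem{relevance}
M.~Marsili and Y.~Roudi.
Quantifying relevance in learning and inference.
{\em Physics Reports}, 963:1--43, 2022.

\bibitem{mehta}
P.~Mehta and D.~J. Schwab.
An exact mapping between the variational renormalization group and deep learning.
arXiv:1410.3831.

\bibitem{yang}
W.~W. Yang, A.~M. Saxe and P.~E. Latham.
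How are linear representations learned? Exact solutions to the dynamics of abstraction.
arXiv:2607.08843.

\bibitem{evans}
M.~R. Evans, S.~N. Majumdar and G.~Schehr.
Stochastic resetting and applications.
{\em J. Phys. A}, 53:193001, 2020.

\bibitem{rose}
D.~C. Rose, H.~Touchette, I.~Lesanovsky and J.~P. Garrahan.
Spectral properties of simple classical and quantum reset processes.
arXiv:1806.01298.

\bibitem{riascos}
A.~P. Riascos, D.~Boyer, P.~Herringer and J.~L. Mateos.
Random walks on networks with stochastic resetting.
arXiv:1910.13568.

\bibitem{copson}
E.~T. Copson.
On a generalisation of monotonic sequences.
{\em Proc. Edinburgh Math. Soc.}, 17:159--164, 1970.

\bibitem{iricanin}
B.~D. Iri\v{c}anin.
A global convergence result for a higher order difference equation.
{\em Discrete Dynamics in Nature and Society}, Article ID 91292, 2007.

\bibitem{marshall}
A.~W. Marshall, I.~Olkin and B.~C. Arnold.
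{\em Inequalities: Theory of Majorization and Its Applications}.
Springer, 2nd edition, 2011.

\bibitem{lindvall}
T.~Lindvall.
{\em Lectures on the Coupling Method}.
Wiley, 1992.

\bibitem{bardet}
J.-B. Bardet, A.~Christen and J.~Fontbona.
Quantitative exponential bounds for the renewal theorem with spread-out distributions.
arXiv:1504.06184.

\bibitem{golomoziy}
V.~Golomoziy.
On estimation of expectation of simultaneous renewal time of time-inhomogeneous Markov chains using dominating sequence.
arXiv:2001.02442.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
{\em Elements of Information Theory}.
Wiley, 2nd edition, 2006.

\end{thebibliography}

\end{document}
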